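\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\phi}{\varphi}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\M}{\hat{K}}
\newcommand{\br}[1]{[\![#1]\!]}
\newcommand{\intr}{\mathit{int}}
\newcommand{\Intr}{\mathit{Int}}
\newcommand{\Dom}{\mathit{Dom}}
\newcommand{\Sub}{\mathit{Sub}}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\reach}{\mathit{reach}}
\newcommand{\an}[1]{\langle #1\rangle}
\newcommand{\imp}{\rightarrow}
\newcommand{\eq}{\leftrightarrow}
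\newcommand{\EFF}{\mathit{EFF}_{\intr}}
\newcommand{\EL}{\mathit{EL}_{\intr}}
\newcommand{\APAL}{\mathit{APAL}_{\intr}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sU}{\mathsf{U}}

\title{Effort as private announcement on crowded topological models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the effort modality of Moss and Parikh for several agents, on the topological models of van Ditmarsch, Knight and \"Ozg\"un. Call a model \emph{full} if all open partitions are available to the agents, and \emph{crowded} if it is Hausdorff and no observation combined with an objective fact singles out one state. On full crowded models, effort coincides with quantification over finite sequences of private announcements, each addressed to one agent and possibly undelivered. The logic of these models has a finitary axiomatization and is decidable, and it is also the logic of the full crowded models on any one metrizable space without isolated points. For two or more agents both conditions matter. A full Hausdorff model with a non-constant variable on which effort and announcement always agree must be crowded. If either fullness or crowdedness is dropped, true second-order arithmetic reduces to validity, already on the real line.
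\end{abstract}

\section{Introduction}

Moss and Parikh \cite{MP} interpret the language
\[ \phi ::= p \mid \neg\phi \mid \phi\wedge\phi \mid K\phi \mid \Box\phi \]
at pairs $(x,U)$ of a state $x$ and an observation $U$ containing it. The knowledge modality $K$ ranges over the states in $U$, and the \emph{effort} modality $\Box$ over the sharper observations $U'$ with $x\in U'\subseteq U$. When the observations are the open sets of a topological space, the resulting logic has a finitary axiomatization and is decidable \cite{Geo,DMP}.

Another way to gain knowledge is to be told something. Bjorndahl \cite{Bjo} models the public announcement of $\phi$ by shrinking $U$ to the interior of the extension of $\phi$. Van Ditmarsch, Knight and \"Ozg\"un \cite{DKO} combine this with the arbitrary announcement modality of \cite{APAL} and with several agents. They replace $U$ by a \emph{neighbourhood function}, which gives every agent a partition into open sets, and they axiomatize the resulting logic $\APAL$ with an infinitary rule. They ask how exactly arbitrary announcement differs from effort, whether the infinitary rule can be avoided, and whether some classes of topological models yield a decidable logic. For one agent, Baltag, \"Ozg\"un and Vargas Sandoval later showed that arbitrary announcement and effort coincide \cite{BOV,Ozg}. We know of no counterpart of this theorem for several agents, and of no axiomatization of multi-agent effort on these models.

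There are two obstacles. The first is that an effort may inform one agent while the others remain unsure whether it did. Public announcements cannot always imitate this, so we use private ones. A true formula is addressed to one agent and may or may not be delivered, and the others do not see which is the case. The second obstacle is that such an announcement doubles states, whereas effort only shrinks open sets. The space must therefore have room for both outcomes. We call a Hausdorff model \emph{crowded} if no open set isolates a state among those satisfying an objective formula, and we call a model \emph{full} if it admits all neighbourhood functions. The basic example is the space of infinite binary data streams, where each variable depends on finitely many entries.

We prove the following.
\begin{enumerate}
\item On full crowded models, a formula can be made true by effort iff it can be made true by finitely many private announcements (Theorem \ref{thm:main}). For a goal without dynamic modalities, one announcement per knowledge subformula suffices, and the announced formulas do not depend on the model. For at least two agents, this agreement characterizes crowdedness among the full Hausdorff models with a non-constant variable (Theorem \ref{thm:converse}).
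\item The logic of full crowded models has a finitary axiomatization and is decidable. It is complete for the full crowded models on any given metrizable space without isolated points, such as $\mathbb{R}$ (Theorem \ref{thm:complete}).
\item For at least two agents, dropping either crowdedness or fullness makes validity at least as hard as true second-order arithmetic, even on $\mathbb{R}$ (Theorem \ref{thm:hard}). The same holds for public effort, which restricts all partitions to one open set. Not even an infinitary rule of the kind used in \cite{DKO} can axiomatize these logics.
\end{enumerate}

Section \ref{sec:logic} defines the logic. Section \ref{sec:main} compares announcement with effort. Sections \ref{sec:ax} and \ref{sec:complete} give the axiomatization and its completeness, and Section \ref{sec:hard} gives the lower bound. Section \ref{sec:comparison} discusses related work.

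\section{The logic $\EFF$}\label{sec:logic}

We fix a countably infinite set $\mathit{Prop}$ of variables and a finite non-empty set $\cA$ of agents.

\subsection{Syntax}

\begin{definition}
The language $\cL$ is given by
\[ \phi ::= p \mid \neg\phi \mid \phi\wedge\phi \mid K_i\phi \mid \intr(\phi) \mid [\alpha]\phi \mid \Box\phi, \qquad \alpha ::= (G,\phi,e), \]
where $p\in\mathit{Prop}$, $i\in\cA$, $\emptyset\neq G\subseteq\cA$ and $e\in\{0,1\}$. The other Boolean connectives and $\top,\bot$ are abbreviations, as are the duals $\M_i$, $\an{\alpha}$ and $\Diamond$.
\end{definition}

We call $\alpha=(G,\psi,e)$ an \emph{announcement} with \emph{content} $\psi$. It is \emph{delivered} if $e=1$ and \emph{undelivered} if $e=0$. It is \emph{private} if $G$ is a singleton, and \emph{public} if $G=\cA$ and $e=1$.

A formula is \emph{static} if it contains no announcement and no $\Box$. It is \emph{objective} if moreover it contains no $K_i$. It is \emph{existential} if it is built from objective formulas by $\wedge$, $\vee$ and the $\M_i$. A \emph{$K$-formula} is a formula of the form $K_i\psi$. The set of subformulas of $\phi$, including $\phi$, is $\Sub(\phi)$.

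\subsection{Background}

Spaces are non-empty, and $\Intr$ denotes interior. If $U$ is open then $\Intr(A)\cap U=\Intr(A\cap U)$. In a Hausdorff space, finitely many distinct points have pairwise disjoint open neighbourhoods. An infinite Hausdorff space has infinitely many pairwise disjoint non-empty open sets.

A preorder carries the topology of its upward closed sets. It is \emph{rooted} if some element lies below all elements. A map $f$ is \emph{interior} if it is continuous and open, and in that case $f^{-1}$ commutes with $\Intr$. We use the following form of the McKinsey--Tarski theorem.

\begin{theorem}[\cite{MT,BBLM}]\label{thm:MT}
Every metrizable space without isolated points has an interior map onto every finite rooted preorder.
\end{theorem}

\subsection{Structures}

\begin{definition}[\cite{DKO}]
A \emph{neighbourhood function} $\theta$ on a space $(X,\tau)$ consists of an open set $\Dom(\theta)$ and, for each agent $i$, a partition of $\Dom(\theta)$ into open sets, called \emph{$i$-classes}. The $i$-class of $x$ is $\theta(x)(i)$. For $U\in\tau$, the restriction $\theta|_U$ intersects the domain and all classes with $U$. A \emph{topo-model} is a tuple $\cM=(X,\tau,\Phi,V)$, where $\Phi$ is a set of neighbourhood functions closed under restrictions and $V:\mathit{Prop}\to\mathcal{P}(X)$. A \emph{situation} is a pair $(x,\theta)$ with $\theta\in\Phi$ and $x\in\Dom(\theta)$.
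\end{definition}

The \emph{cell} of $x$ under $\theta$ is $\bigcap_{i\in\cA}\theta(x)(i)$. The cells are open and partition $\Dom(\theta)$. We write $\theta'\leq\theta$ if $\Dom(\theta')\subseteq\Dom(\theta)$ and $\theta'(x)(i)\subseteq\theta(x)(i)$ for all $x\in\Dom(\theta')$ and $i\in\cA$.

A topo-model is \emph{full} if $\Phi$ contains all neighbourhood functions on $X$. It is \emph{public} if $\Phi$ consists of the restrictions of a single neighbourhood function.

\subsection{Semantics}

\begin{definition}
Put $\br{\phi}^\theta=\{y\in\Dom(\theta)\mid \cM,(y,\theta)\models\phi\}$. The Boolean clauses are as usual, and
\[
\begin{array}{lll}
\cM,(x,\theta)\models p & \text{iff} & x\in V(p)\\
\cM,(x,\theta)\models K_i\phi & \text{iff} & \theta(x)(i)\subseteq\br{\phi}^\theta\\
\cM,(x,\theta)\models \intr(\phi) & \text{iff} & x\in\Intr\br{\phi}^\theta\\
\cM,(x,\theta)\models \Box\phi & \text{iff} & \cM,(x,\theta')\models\phi \text{ for all situations $(x,\theta')$ with $\theta'\leq\theta$}\\
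\cM,(x,\theta)\models [(G,\psi,e)]\phi & \text{iff} & x\in D_e \text{ implies } \cM^+,((x,e),\theta^+)\models\phi.
\end{array}
\]
In the last clause $D_0=\Dom(\theta)$ and $D_1=\Intr\br{\psi}^\theta$. The \emph{update} $\cM^+$ is the full model on the topological sum $(D_0\times\{0\})\cup(D_1\times\{1\})$ in which $(y,d)$ satisfies the same variables as $y$. The function $\theta^+$ is defined on this whole space by
\[ \theta^+(y,d)(i)=\{(z,d')\mid z\in\theta(y)(i)\cap D_{d'}, \text{ and } d'=d \text{ if } i\in G\}. \]
\end{definition}

Thus $\Box$ denotes effort here, whereas in \cite{DKO} it denotes arbitrary public announcement. For one agent it is the modality of Moss and Parikh. In a public model it ranges over the restrictions $\theta|_U$ with $x\in U$. An update is a product update in the sense of \cite{BMS}. For a public announcement, the part $D_1\times\{1\}$ is a copy of the update used in \cite{DKO}, and no class leaves it.

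The truth of a $\Box$-free formula does not depend on $\Phi$. Since domains are open, the truth of an objective formula $\beta$ does not depend on $\theta$ either, and we write $\br{\beta}\subseteq X$ for its extension. Likewise, $(y,d)$ satisfies the same objective formulas as $y$. We omit $\cM$ and $\theta$ when they are clear.

\begin{lemma}\label{lem:basic}
\leavevmode
\begin{enumerate}
\item If $\varepsilon$ is existential, $\theta'\leq\theta$ and $(x,\theta')\models\varepsilon$, then $(x,\theta)\models\varepsilon$.
\item Let $\chi$ be static. Let $\chi^x$ be the objective formula obtained by replacing each outermost $K$-subformula of $\chi$ by $\top$ or $\bot$, according to its value at $(x,\theta)$. Then $(x,\theta)\models\chi$ iff $x\in\br{\chi^x}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item 1 is an induction on $\varepsilon$. For item 2, every $K$-formula is constant on the cell $C$ of $x$. As $C$ is open, induction on $\chi$ gives $\br{\chi}^\theta\cap C=\br{\chi^x}\cap C$.
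\end{proof}

For $\alpha=(G,\psi,e)$, let $\pre(\alpha)$ be $\intr(\psi)$ if $e=1$, and $\top$ if $e=0$. Write $\alpha'\sim_i\alpha$ if $\alpha'=(G,\psi,e')$, where $e'=e$ or $i\notin G$.

\begin{proposition}\label{prop:red}
The following are valid on all topo-models.
\[
\begin{array}{ll}
\text{\rm(R1)} & [\alpha]p\eq(\pre(\alpha)\imp p)\\
\text{\rm(R2)} & [\alpha]\neg\phi\eq(\pre(\alpha)\imp\neg[\alpha]\phi)\\
\text{\rm(R3)} & [\alpha](\phi\wedge\chi)\eq([\alpha]\phi\wedge[\alpha]\chi)\\
\text{\rm(R4)} & [\alpha]\intr(\phi)\eq(\pre(\alpha)\imp\intr([\alpha]\phi))\\
\text{\rm(R5)} & [\alpha]K_i\phi\eq(\pre(\alpha)\imp\bigwedge_{\alpha'\sim_i\alpha}K_i[\alpha']\phi)
\end{array}
\]
For static $\phi$, they rewrite $[\alpha]\phi$ into a formula built from variables and the content of $\alpha$ by Boolean connectives, $K_i$ and $\intr$. Hence every $\Box$-free formula has a computable static equivalent.
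\end{proposition}
\begin{proof}
We have $\br{\pre(\alpha)}^\theta=D_e$. For (R4), note that $\Intr(D_e\cap\br{[\alpha]\phi}^\theta)=D_e\cap\Intr\br{[\alpha]\phi}^\theta$. The other equivalences restate the definition of the update. The rewriting is by induction on $\phi$, for both values of $e$ at once.
\end{proof}

\begin{definition}
A topo-model is \emph{crowded} if its space is Hausdorff and $\br{\beta}\cap\Dom(\theta)$ is not a singleton for any objective $\beta$ and any $\theta\in\Phi$.
\end{definition}

In a crowded model, an open set $U\subseteq\Dom(\theta)$ that meets $\br{\beta}$ meets it in infinitely many points. Otherwise we could remove all but one of them and restrict $\theta$ to the remaining open set. A full Hausdorff model is crowded iff no subspace $\br{\beta}$ has an isolated point. This property passes to open subspaces and to sums, so \emph{the class of full crowded models is closed under updates}.

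Any Hausdorff space $X$ with any valuation $V$ gives a full crowded model on $X\times\mathbb{R}$, with valuation $V(p)\times\mathbb{R}$. So it suffices that the agents can observe one continuous quantity on which the facts do not depend.

\subsection{Example}

Let $X$ be the Cantor space $\{0,1\}^\omega$, let $p$ say that the first bit is $1$, and let all other variables be false. The full model is crowded. Let $\theta$ give two agents $a$ and $b$ the single class $X$, let $x$ begin with $11$, and consider the goal
\[ \phi = K_ap\wedge\M_b(p\wedge\neg K_ap). \]
No public announcement achieves $\phi$, since it leaves either $X$ or $\br{p}$. The private announcement $(\{a\},p,1)$ does achieve it. So does the effort that leaves $b$ unchanged and lets $a$ observe whether the stream begins with $11$. Here the second bit plays the part of the delivery bit. On the two-point space that records only the first bit, the announcement still works. No effort does, because $\phi$ requires two different $p$-states.

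\section{Announcement and effort}\label{sec:main}

We say that $\phi$ is \emph{reachable} at a situation if $\an{\alpha_1}\cdots\an{\alpha_m}\phi$ holds there for some $m\geq0$ and some private announcements $\alpha_1,\dots,\alpha_m$ with static contents.

\subsection{From effort to announcements}\label{sec:synth}

This subsection applies to all topo-models. Fix a static formula $\phi$. List its $K$-subformulas as
\[ \kappa_1=K_{i_1}\psi_1,\ \dots,\ \kappa_m=K_{i_m}\psi_m, \]
with every formula after its proper subformulas. We will set their truth values one at a time. Announcing $\psi_r$ to $i_r$ could destroy ignorance that an earlier step has arranged, so we guard the announcement. Put
\[ \gamma_r \;=\; \psi_r\wedge\bigwedge_{s<r,\ i_s=i_r}\Big(\kappa_s\vee\M_{i_r}(\intr(\psi_r)\wedge\neg\psi_s)\Big), \qquad \alpha_r^e=(\{i_r\},\gamma_r,e), \]
\[ \reach(\phi)\;=\;\bigvee_{e_1,\dots,e_m\in\{0,1\}}\an{\alpha_1^{e_1}}\cdots\an{\alpha_m^{e_m}}\phi. \]
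The formulas $\gamma_1,\dots,\gamma_m$ are computable from $\phi$ in polynomial time. We call the large conjunction in $\gamma_r$ its \emph{guard}. The guard is constant on $i_r$-classes, which are open. Hence $\intr(\gamma_r)$ is equivalent to the conjunction of $\intr(\psi_r)$ and the guard.

Let $\Sigma$ be the set of objective formulas obtained from some $\chi$ or $\intr(\chi)$, with $\chi\in\Sub(\phi)$, by replacing each outermost $K$-subformula by $\top$ or $\bot$. This set is finite. Put $\Delta_r=\Sigma\cup\{\kappa_1,\dots,\kappa_r\}$ for $0\leq r\leq m$. Lemma \ref{lem:basic}.2 gives the following at once.

\begin{lemma}\label{lem:types}
Two situations, possibly of different models, that agree on $\Delta_r$ also agree on $\chi$ and $\intr(\chi)$ for every $\chi\in\Sub(\phi)$ whose $K$-subformulas are among $\kappa_1,\dots,\kappa_r$. This includes $\chi=\psi_s$ for $s\leq\min(r+1,m)$, and all of $\Sub(\phi)$ if $r=m$.
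\end{lemma}

\begin{lemma}\label{lem:conservative}
In the update by $\alpha_r^e$, every point $(x,d)$ agrees with $x$ on $\Delta_{r-1}$.
\end{lemma}
\begin{proof}
Objective formulas are preserved. Let $s<r$ and assume that $\Delta_{s-1}$ is preserved at all points. Then so is $\psi_s$, by Lemma \ref{lem:types}. The $i_s$-class of $(x,d)$ projects onto $\theta(x)(i_s)$, in which case $\kappa_s$ is preserved, unless $i_s=i_r$ and $d=1$. In that remaining case $x$ satisfies the guard, so the class projects onto $\theta(x)(i_r)\cap\Intr\br{\psi_r}^\theta$. If $x\models\kappa_s$, then $\psi_s$ holds throughout this set. If $x\not\models\kappa_s$, the guard provides a point of this set that refutes $\psi_s$.
\end{proof}

For situations $y=(y,\theta')$ and $x=(x,\theta)$ of possibly different models, we define bounded simulations.
\begin{itemize}
\item $y\preceq^r_0x$ if $y$ and $x$ agree on $\Delta_r$.
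\item $y\preceq^r_{k+1}x$ if $y\preceq^r_0x$ and, for every $i$ and every $y'\in\theta'(y)(i)$, there is $x'\in\theta(x)(i)$ with $y'\preceq^r_kx'$.
\end{itemize}
These relations decrease as $k$ grows. Let $e_r(y)$ be $1$ if $y\models\kappa_r$, and $0$ otherwise.

\begin{lemma}\label{lem:step}
Let $1\leq r\leq m$ and $y\preceq^{r-1}_{k+1}x$. Then $(x,e_r(y))$ is a point of the update by $\alpha_r^{e_r(y)}$, and $y\preceq^r_k(x,e_r(y))$.
\end{lemma}
\begin{proof}
The updated model is the same for both delivery bits. By Lemmas \ref{lem:conservative} and \ref{lem:types}, the update preserves $\Delta_{r-1}$ and $\psi_r$. Write $j=i_r$. We use induction on $k$.

Let $k=0$, and suppose first that $y\models\kappa_r$. The $j$-class of $y$ is open, so all its points satisfy $\intr(\psi_r)$. By Lemma \ref{lem:types}, $x\models\intr(\psi_r)$. To check the guard, let $s<r$, $i_s=j$ and $x\not\models\kappa_s$. Then $y\not\models\kappa_s$, so some $y'$ in the $j$-class of $y$ satisfies $\intr(\psi_r)\wedge\neg\psi_s$. Some $x'$ in the $j$-class of $x$ agrees with $y'$ on $\Delta_{r-1}$, and therefore satisfies the same formula. Thus $x\models\intr(\gamma_r)$, and $(x,1)$ exists. Its $j$-class consists of copies of points that satisfy $\psi_r$, so $(x,1)\models\kappa_r$.

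Suppose next that $y\not\models\kappa_r$. Some $y'$ in the $j$-class of $y$ refutes $\psi_r$, and hence so does some $x'$ in the $j$-class of $x$. The point $(x',0)$ shows that $(x,0)\not\models\kappa_r$. In both cases $y\preceq^r_0(x,e_r(y))$.

For the inductive step, let $y\preceq^{r-1}_{k+2}x$. The base case gives $y\preceq^r_0(x,e_r(y))$. Given $y'$ in the $i$-class of $y$, choose $x'$ in the $i$-class of $x$ with $y'\preceq^{r-1}_{k+1}x'$. By induction, $y'\preceq^r_k(x',e_r(y'))$. If $i=j$ then $e_r(y')=e_r(y)$. So $(x',e_r(y'))$ lies in the $i$-class of $(x,e_r(y))$, whether or not $i=j$.
\end{proof}

\begin{proposition}\label{prop:synth}
For every static $\phi$ there is an existential formula $\varepsilon$ such that $\phi\imp\varepsilon$ and $\varepsilon\imp\reach(\phi)$ are valid on all topo-models. Consequently, so is $\Diamond\phi\imp\reach(\phi)$.
\end{proposition}
\begin{proof}
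For a situation $y=(y,\theta')$, let $\varepsilon^0_y$ be the conjunction of the members of $\Sigma$ true at $y$ and the negations of the other members. Put
\[ \varepsilon^{k+1}_y=\varepsilon^0_y\wedge\bigwedge_{i\in\cA}\ \bigwedge_{y'\in\theta'(y)(i)}\M_i\varepsilon^k_{y'}, \]
with the conjuncts in a fixed order and without repetition. For each $k$ there are finitely many such formulas, and $x\models\varepsilon^k_y$ iff $y\preceq^0_kx$. Let $\varepsilon$ be the disjunction of the formulas $\varepsilon^m_y$, where $y$ ranges over all situations of all topo-models that satisfy $\phi$.

Clearly $\phi\imp\varepsilon$ is valid. If $x\models\varepsilon$, then $y\preceq^0_mx$ for some $y\models\phi$. Apply Lemma \ref{lem:step} for $r=1,\dots,m$. The announcements $\alpha_r^{e_r(y)}$ can be executed in turn, and they lead to a situation $x'$ with $y\preceq^m_0x'$. By Lemma \ref{lem:types}, $x'\models\phi$. The last claim follows because $\Diamond\varepsilon\imp\varepsilon$ is valid by Lemma \ref{lem:basic}.1.
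\end{proof}

\subsection{From announcements to effort}

\begin{lemma}\label{lem:realize}
On full crowded models, $\an{\alpha}\phi\imp\Diamond\phi$ is valid for every announcement $\alpha$ and every $\Box$-free $\phi$.
\end{lemma}
\begin{proof}
By Proposition \ref{prop:red} we may assume that $\phi$ is static. Take $\Sigma$ and the $\kappa_r$ as above. The \emph{type} of a point is the set of members of $\Sigma$ that it satisfies. Let $\alpha=(G,\psi,e)$, let $(x,\theta)\models\an{\alpha}\phi$, and let $D_0,D_1$ be as in the update.

For every cell $C$ of $\theta$, every $d\in\{0,1\}$ and every type $t$ realized in $C\cap D_d$, choose a point $z(C,d,t)\in C\cap D_d$ of type $t$. By crowdedness there are infinitely many candidates each time, and each cell needs only finitely many choices. So we can make the chosen points distinct, with $x$ as the choice for its own cell, the bit $e$ and its own type. As the space is Hausdorff, each cell $C$ contains disjoint open sets $U_{C,0}\subseteq D_0$ and $U_{C,1}\subseteq D_1$ such that $U_{C,d}$ contains all the points $z(C,d,t)$.

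Put $U_d=\bigcup_CU_{C,d}$. Define $\theta'$ on $U_0\cup U_1$ by setting, for $y\in U_d$,
\[ \theta'(y)(i)=\begin{cases}\theta(y)(i)\cap U_d & \text{if } i\in G,\\ \theta(y)(i)\cap(U_0\cup U_1) & \text{otherwise.}\end{cases} \]
This is a neighbourhood function with $\theta'\leq\theta$, and it belongs to $\Phi$ by fullness.

Relate $y\in U_d$ to a point $(z,d)$ of the update if $y$ and $z$ have the same $\theta$-cell and the same type. Suppose they are related. If $y'\in\theta'(y)(i)\cap U_{d'}$, then $y'$ is related to $(y',d')\in\theta^+(z,d)(i)$. Conversely, let $(z',d')\in\theta^+(z,d)(i)$, where $z'$ has cell $C'$ and type $t'$. Then $z(C',d',t')$ lies in $\theta'(y)(i)$ and is related to $(z',d')$. By induction on $r$, using Lemma \ref{lem:types}, related points agree on every $\kappa_r$, and hence on $\phi$. As $x$ is related to $(x,e)$, we get $(x,\theta')\models\phi$.
\end{proof}

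\begin{theorem}\label{thm:main}
The following hold on the class of full crowded models.
\begin{enumerate}
\item $\Diamond\phi\eq\reach(\phi)$ is valid for every static $\phi$.
\item Every formula of $\cL$ has a computable static equivalent.
\item For every $\phi\in\cL$, a situation satisfies $\Diamond\phi$ iff $\phi$ is reachable at it.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\phi$ and the contents of $\alpha_1,\dots,\alpha_m$ be static. By Lemma \ref{lem:realize}, $\an{\alpha_1}\cdots\an{\alpha_m}\phi$ implies $\Diamond\an{\alpha_2}\cdots\an{\alpha_m}\phi$. Since $\leq$ is reflexive and transitive, repeating this gives $\Diamond\phi$. Together with Proposition \ref{prop:synth}, this proves item 1, and item 3 for static $\phi$. The class is closed under updates, so equivalents can be substituted after $[\alpha]$. Item 2 now follows by induction from item 1 and Proposition \ref{prop:red}. Item 3 follows by passing to a static equivalent.
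\end{proof}

By induction on formulas, we may therefore read every $\Box$ as `after any finite sequence of private announcements' without changing any truth value in these models. The next theorem shows that crowdedness is the right condition.

\begin{theorem}\label{thm:converse}
Let $|\cA|\geq2$, and let $\cM$ be a full Hausdorff model in which some variable is true at some but not all points. Then $\cM$ is crowded iff, at every situation, every reachable static formula $\phi$ has $\Diamond\phi$ true.
\end{theorem}
\begin{proof}
One direction is Theorem \ref{thm:main}. For the other, suppose that $\br{\beta}\cap U=\{x\}$ with $\beta$ objective and $U$ open. Fix distinct agents $a,b$. We define a neighbourhood function $\theta$, in which any further agent has a single class. We also define an existential formula $\eta$, a private announcement $\alpha$ and a formula $\psi$.

\textbf{Case 1:} $\beta,U,x$ can be chosen with $U\neq\{x\}$. Give all agents the single class $U$. Put $\eta=\beta$, $\alpha=(\{b\},\neg\beta,0)$ and $\psi=\M_b\eta$. Then $D_1=U\setminus\{x\}$ is non-empty. After $\alpha$, the formula $\psi$ holds exactly on $U\times\{0\}$, and $a$ still has a single class.

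\textbf{Case 2:} there is no such choice. Then $\{x\}$ is open. Take a literal $\ell$ that is false at $x$ and true at some point $z$. The point $x$ satisfies $\intr(\neg\ell)$. It is not the only such point, since otherwise Case 1 would apply with $U=X$. So there are disjoint non-empty open sets $O\subseteq\br{\neg\ell}$ and $Z\ni z$, neither containing $x$. Give $a$ the classes $O$ and $\{x\}\cup Z$, and give $b$ the classes $O\cup\{x\}$ and $Z$. Put $\eta=\M_a\ell$, $\alpha=(\{b\},\eta,1)$ and $\psi=K_b\eta$. After $\alpha$, the formula $\eta$ holds exactly on the $a$-class $(\{x\}\cup Z)\times\{0,1\}$, and $\psi$ holds exactly on this class minus the point $(x,0)$.

In both cases let $x_1$ be the actual state after $\alpha$. The extension of $\psi$ is open and contains $x_1$, but does not contain its whole $a$-class. Now execute $(\{a\},\psi,1)$. This preserves the truth of $\eta$ at all points: in Case 1 it is objective, and in Case 2 the new $a$-class contains copies of $z$. The $b$-classes project onto $b$-classes, so $\psi$ is preserved too. The points $(x_1,1)$ and $(x_1,0)$ lie in one $b$-class and witness
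\[ \phi=\M_b(\eta\wedge K_a\psi)\wedge\M_b(\eta\wedge\neg K_a\psi). \]
So $\phi$ is reachable at $(x,\theta)$. However, $x$ is the only point of $\theta(x)(b)$ that satisfies $\eta$. By Lemma \ref{lem:basic}.1, no $\theta'\leq\theta$ has two such points in $\theta'(x)(b)$. Hence $(x,\theta)\not\models\Diamond\phi$.
\end{proof}

\subsection{Relational models}

An $S5$ Kripke model is a discrete space with a valuation and a total neighbourhood function, so Section \ref{sec:synth} applies to it. Recall that $(\cN,y)$ is a \emph{refinement} of $(\cM,x)$ if a simulation from $\cN$ to $\cM$ links $y$ to $x$ \cite{RML}. A simulation preserves the values of all variables and satisfies the forth condition for all agents. The result of executing any $S5$ action model without factual change is a refinement.

\begin{corollary}\label{cor:kripke}
Let $(\cM,x)$ be a pointed $S5$ model.
\begin{enumerate}
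\item A static $\phi$ holds in some $S5$ refinement of $(\cM,x)$ iff $\cM,x\models\reach(\phi)$.
\item If $\cM$ is finite, every finite $S5$ refinement of $(\cM,x)$ is bisimilar to the result of finitely many private announcements followed by one public announcement.
\end{enumerate}
\end{corollary}
\begin{proof}
Simulations preserve existential formulas, and updates are refinements. So item 1 follows from Proposition \ref{prop:synth}.

For item 2 we may assume that the refinement $(\cN,y)$ is contracted under bisimulation. Then each of its states $v$ is defined in $\cN$ by a static formula $\delta_v$. Let $\phi$ be the conjunction of all formulas $\M_i\delta_v$ and of enough variables to separate the finitely many valuations occurring in $\cM$ and $\cN$. We have $y\preceq^0_kx$ for all $k$. By Lemma \ref{lem:step}, the announcements $\alpha_r^{e_r(y)}$ lead to a finite model $(\cM',x')$ with $y\mathrel{Z}x'$, where $Z=\bigcap_k{\preceq^m_k}$.

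By finiteness, $Z$ is a simulation from $\cN$ to $\cM'$. Its range is closed under bisimilarity, so a static formula defines it. Announce that formula publicly. It remains to check the back condition on the range of $Z$. Let $v\mathrel{Z}w$ and $v'\mathrel{Z}w'$, with $w,w'$ in one $i$-class. In $\cM'$ we have $w'\models\delta_{v'}$ by Lemma \ref{lem:types}, and so $w\models\M_i\delta_{v'}$. By the same lemma $v\models\M_i\delta_{v'}$, so $v,v'$ lie in one $i$-class.
\end{proof}

\section{Axiomatization}\label{sec:ax}

\begin{definition}
The system $\EFF$ is given in Table \ref{tab:ax}. We write $\vdash\phi$ if $\phi$ is one of its theorems.
\end{definition}

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\hline
(Taut) & propositional tautologies\\
($K$-S5) & the $S5$ axioms for each $K_i$\\
($\intr$-S4) & the $S4$ axioms for $\intr$\\
($K_{\intr}$) & $K_i\phi\imp\intr(\phi)$\\[1ex]
($\alpha$-K) & $[\alpha](\phi\imp\chi)\imp([\alpha]\phi\imp[\alpha]\chi)$\\
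(R1)--(R5) & the equivalences of Proposition \ref{prop:red}\\[1ex]
($\Box$-S4) & the $S4$ axioms for $\Box$\\
(Perm) & $\beta\imp\Box\beta$, for objective $\beta$\\
(Cross) & $K_i\Box\phi\imp\Box K_i\phi$\\
(Ann) & $\Box\phi\imp[\alpha]\phi$\\[1ex]
Rules & modus ponens; necessitation for $K_i$, $\intr$, $[\alpha]$ and $\Box$\\
\hline
\end{tabular}
\caption{The axiomatization $\EFF$}\label{tab:ax}
\end{table}

On static formulas, the first group of axioms and the corresponding rules form the system $\EL$ of \cite{DKO}. The axioms ($\Box$-S4), (Perm) and (Cross) are the basic effort axioms of Moss and Parikh, with (Perm) extended to formulas containing $\intr$. The only further principle about effort is (Ann), which says that every announcement counts as an effort. No rule has infinitely many premises or uses fresh variables.

\begin{proposition}\label{prop:sound}
$\EFF$ is sound for the class of full crowded models.
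\end{proposition}
\begin{proof}
The first group holds because each agent's classes form an open partition. The second follows from the semantics and Proposition \ref{prop:red}. The axioms ($\Box$-S4) hold because $\leq$ is a preorder, and (Perm) holds because objective formulas do not depend on $\theta$.

For (Cross), let $(x,\theta)\models K_i\Box\phi$, $\theta'\leq\theta$ and $y\in\theta'(x)(i)$. Then $y\in\theta(x)(i)$, so $(y,\theta)\models\Box\phi$ and $(y,\theta')\models\phi$. The axiom (Ann) follows from Lemma \ref{lem:realize} and Theorem \ref{thm:main}.2. The rules preserve validity; for $[\alpha]$ this uses closure of the class under updates.
\end{proof}

\section{Completeness}\label{sec:complete}

We use the completeness theorem of \cite[Section 4.1]{DKO}: every static formula valid on all topo-models is a theorem of $\EL$, and hence of $\EFF$.

\begin{lemma}\label{lem:provred}
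Every formula of $\cL$ is provably equivalent to a static formula.
\end{lemma}
\begin{proof}
First, $\vdash\Diamond\varepsilon\imp\varepsilon$ for every existential $\varepsilon$, by induction on $\varepsilon$. The objective case is (Perm) applied to $\neg\varepsilon$. The cases $\wedge$ and $\vee$ use the normality of $\Box$. The case $\M_i$ uses the dual form $\Diamond\M_i\chi\imp\M_i\Diamond\chi$ of (Cross).

Next, let $\phi$ be static, and take $\varepsilon$ from Proposition \ref{prop:synth}. The formulas $\phi\imp\varepsilon$ and $\varepsilon\imp\reach(\phi)$ are valid on all topo-models. By (R1)--(R5), the second is equivalent to a static formula, both provably and on all topo-models. So both are theorems, by the completeness of $\EL$. We obtain the provable implications
\[ \Diamond\phi\imp\Diamond\varepsilon,\qquad \Diamond\varepsilon\imp\varepsilon,\qquad \varepsilon\imp\reach(\phi). \]
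Conversely, $\vdash\reach(\phi)\imp\Diamond\phi$ by (Ann) and ($\Box$-S4). Thus $\vdash\Diamond\phi\eq\reach(\phi)$.

The lemma now follows by induction on formulas, since all the modalities are normal. For $\Box\phi$, replace $\phi$ by a static equivalent and use the previous paragraph. For $[\alpha]\phi$, replace $\phi$ by a static equivalent and apply (R1)--(R5). The content of $\alpha$ then occurs only under static operators, and can be replaced by its own static equivalent.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let the static formula $\phi$ be satisfiable in a topo-model. Then it is satisfiable in a topo-model with at most $2^{|\Sub(\phi)|}$ points. It is also satisfiable in a full crowded model on any given metrizable space $X$ without isolated points.
\end{lemma}
\begin{proof}
Suppose $\phi$ holds somewhere under $\theta$. For $x\in\Dom(\theta)$, let $s_x$ be the set of subformulas of $\phi$ true at $(x,\theta)$, and let $W$ be the set of all $s_x$. Put $s\sim_it$ if $s$ and $t$ contain the same formulas $K_i\psi$. Put $s\sqsubseteq t$ if $s\sim_it$ for all $i$ and every formula $\intr(\psi)$ in $s$ belongs to $t$. For formulas in $\Sub(\phi)$ we have
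\begin{equation}\label{eq:filt}
K_i\psi\in s \text{ iff } \psi\in t \text{ for all } t\sim_is, \qquad \intr(\psi)\in s \text{ iff } \psi\in t \text{ for all } t\sqsupseteq s.
\end{equation}
From left to right this holds because $K_i\psi$ and $\intr(\psi)$ imply $\psi$. If $K_i\psi\notin s_x$, some $y\in\theta(x)(i)$ refutes $\psi$, and $s_y\sim_is_x$. If $\intr(\psi)\notin s_x$, intersect the cell of $x$ with the sets $\br{\intr(\chi)}^\theta$ for $\intr(\chi)\in s_x$. This open neighbourhood of $x$ contains some $y$ that refutes $\psi$, and $s_y\sqsupseteq s_x$.

The $\sim_i$-classes are upward closed. So $(W,\sqsubseteq)$, with $p$ true at $s$ iff $p\in s$, carries a finite topo-model. It satisfies $\phi$ by (\ref{eq:filt}).

Let $W^*$ be $W$ with a new least element, and preorder $W^*\times\{0,1\}$ by the first coordinate alone. Theorem \ref{thm:MT} gives an interior surjection $f:X\to W^*\times\{0,1\}$. Its first coordinate $g:X\to W^*$ is again an interior surjection. In the full model on $X$, put
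\[ V(p)=g^{-1}\{s\in W\mid p\in s\},\qquad \theta'(y)(i)=g^{-1}\{t\in W\mid t\sim_ig(y)\}\quad\text{for } y\in g^{-1}(W). \]
As $g^{-1}$ commutes with $\Intr$, induction using (\ref{eq:filt}) shows that $(y,\theta')\models\psi$ iff $\psi\in g(y)$, for $\psi\in\Sub(\phi)$. So $\phi$ is satisfied.

For the same reason, every objective formula defines a union of fibres of $g$. If $U$ is an open neighbourhood of $y$, then $f[U]$ is upward closed, so it contains both $(g(y),0)$ and $(g(y),1)$. Hence $U$ contains two points of the fibre of $y$, and the model is crowded.
\end{proof}

\begin{theorem}\label{thm:complete}
Let $X$ be a metrizable space without isolated points. For $\phi\in\cL$ the following are equivalent, and it is decidable whether they hold.
\begin{enumerate}
\item $\phi$ is a theorem of $\EFF$.
\item $\phi$ is valid on all full crowded models.
\item $\phi$ is valid on all full crowded models on $X$.
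\end{enumerate}
\end{theorem}
\begin{proof}
Item 1 implies item 2 by Proposition \ref{prop:sound}, and item 2 implies item 3. Assume item 3, and take a static $\phi'$ with $\vdash\phi\eq\phi'$ by Lemma \ref{lem:provred}. By soundness, $\phi'$ is valid on the full crowded models on $X$. By Lemma \ref{lem:transfer}, it is valid on all topo-models. So $\vdash\phi'$, and $\vdash\phi$. To decide validity, compute a static equivalent by Theorem \ref{thm:main}.2 and check the finite models given by Lemma \ref{lem:transfer}.
\end{proof}

\section{Non-axiomatizability}\label{sec:hard}

\begin{theorem}\label{thm:hard}
Let $a,b$ be distinct agents and let $X$ be an infinite Hausdorff space. Let $\cC$ be a class of topo-models such that either
\begin{enumerate}
\item[(a)] $\cC$ contains all full models on $X$, or
\item[(b)] $X$ has no isolated points and $\cC$ contains all public crowded models on $X$.
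\end{enumerate}
Then true second-order arithmetic is many-one reducible to validity on $\cC$. The reduction uses only the modalities $K_a$, $K_b$ and $\Box$.
\end{theorem}

The difficulty is that an effort can split and delete classes, and afterwards no formula can refer to the earlier partitions. We deal with this by describing the natural numbers categorically. An effort that preserves the description then cannot change the structure described.

\subsection{Describing the natural numbers}

An \emph{expansion} is a structure $(\NN,0,S,L,R)$, where $S$ is the successor and $L,R:\NN\to\NN$ are arbitrary. Put $F=\{S,L,R\}$. Let $\mathit{Pair}$ say that $n\mapsto(Ln,Rn)$ maps onto $\NN^2$. Under this assumption every ternary relation has the form $\{(Ln,LRn,RRn)\mid n\in Y\}$ for some set $Y$. Monadic second-order logic can therefore define addition and multiplication by their recursion equations. So a sentence $\sigma$ of second-order arithmetic has a computable monadic translation $\sigma'$ such that $\sigma$ is true iff $\rho=(\mathit{Pair}\imp\sigma')$ holds in all expansions.

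Treating individuals as singletons, we write $\rho$ as $Q_1Y_1\cdots Q_mY_m\,\rho_0$. Here the $Y_k$ are set variables, and $\rho_0$ is a Boolean combination of statements $0\in Y_k$, $Y_k\subseteq Y_l$ and $f[Y_k]\subseteq Y_l$ with $f\in F$. It suffices to compute a formula that is valid on $\cC$ iff $\rho$ holds in all expansions.

We use \emph{labels} $o$, $h$, $f^-$ and $f^+$ for $f\in F$, and further labels $q,t_1,u_1,\dots,t_m,u_m$, called \emph{flags}. Each label has its own variable, and denotes the formula saying that this is the only true variable among those of the labels. For the predecessor relation $P$ we set $P^-=S^+$ and $P^+=S^-$. For $f\in F\cup\{P\}$ and flags $\ell$, put
\[
\begin{array}{lll}
H=o\vee h, & \sU\phi=K_a(H\imp\phi), & N=\M_b(H\wedge\M_ao),\\[.5ex]
\bar\ell=\M_b\ell, & \sE_f\phi=\M_b\big(f^-\wedge\M_a(f^+\wedge N\wedge\phi)\big),\quad & \sA_f\phi=\neg\sE_f\neg\phi.
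\end{array}
\]

Given a situation $(x,\theta)$, call the $b$-classes \emph{nodes}. The formulas $N$, $\bar\ell$ and $\sE_f\phi$ are constant on nodes. Write $c\to_fc'$ if the node $c'$ satisfies $N$ and some $a$-class contains both an $f^-$-point of $c$ and an $f^+$-point of $c'$. Let $\cD(x,\theta)$, or just $\cD$, be the set of nodes that contain an $H$-point of $\theta(x)(a)$. On formulas that are constant on nodes, $\sE_f$ and $\sA_f$ are the diamond and box of $\to_f$, and $\sU$ at $x$ quantifies over $\cD$.

Define
\[ \mathsf{Base}=o\wedge\neg\sE_P\top\wedge\sU\Big(\bar q\wedge\bigwedge_{f\in F}(\sE_f\top\wedge\sA_f\bar q)\wedge K_b\bigwedge_{\ell\text{ a flag}}(\ell\imp K_a\ell)\Big). \]
Let $\mathsf{Test}$ be the conjunction of
\[
\begin{array}{lll}
\text{(T1)} & \sU\neg\bar q\imp\sU\sA_f\neg\bar q & \text{for } f\in F,\\
\text{(T2)} & \sU(\sE_f\bar q\imp\sA_f\bar q) & \text{for } f\in F\cup\{P\},\\
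\text{(T3)} & \big(\bar q\wedge\sU(\bar q\imp\sE_S\bar q)\big)\imp\sU\bar q,
\end{array}
\]
and put $\mathsf{Num}=\mathsf{Base}\wedge\Box\mathsf{Test}$. The next three lemmas hold in every topo-model. To \emph{erase} a flag from a node is to delete all points of the node that carry it.

\begin{lemma}\label{lem:erase}
Let $(x,\theta)\models\mathsf{Base}$, and erase an arbitrary set of flags from each node in $\cD$. The remaining set $U\subseteq\Dom(\theta)$ is open and contains $x$. Moreover, $c\mapsto c\cap U$ is a bijection from the nodes of $\theta$ to those of $\theta|_U$. It leaves $\cD$, the relations $\to_f$ and the unerased flags unchanged.
\end{lemma}
\begin{proof}
If $y$ is deleted, then by $\mathsf{Base}$ all of $\theta(y)(a)$ carries the same flag, so all of $\theta(y)(a)\cap\theta(y)(b)$ is deleted. Sets of this form are open and partition $\Dom(\theta)$, so $U$ is open. Only points that carry flags are deleted. So $x$ survives, as do all witnesses for $\cD$, $N$ and $\to_f$. Nodes in $\cD$ keep their $H$-points, and the other nodes are untouched.
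\end{proof}

\begin{lemma}\label{lem:num}
If $(x,\theta)\models\mathsf{Num}$, then each $\to_f$ with $f\in F$ defines a function from $\cD$ to $\cD$. With these functions, and with $\theta(x)(b)$ as zero, $\cD$ is isomorphic to a unique expansion $\mathfrak{N}(x,\theta)$.
\end{lemma}
\begin{proof}
As $x\models o$, the zero node is in $\cD$ and every node in $\cD$ satisfies $N$. Since $\Phi$ is closed under restrictions, $\mathsf{Test}$ holds at $x$ after every erasure.

By $\mathsf{Base}$, each node in $\cD$ has an $f$-successor for each $f\in F$, and all these successors satisfy $\bar q$. Erase $q$ from all of $\cD$. By (T1) these successors lose $\bar q$, so they belong to $\cD$. Next let $f\in F\cup\{P\}$. If a node in $\cD$ had two $f$-successors in $\cD$, erasing $q$ from just one of them would refute (T2). So the relations $\to_f$ with $f\in F$ are functions on $\cD$.

On $\cD$, the relation $\to_P$ is the converse of $\to_S$. Hence $\to_S$ is injective, and by $\neg\sE_P\top$ zero is not in its range. Finally, erase $q$ from the nodes of $\cD$ outside the $S$-orbit of zero. The antecedent of (T3) then holds, so there are no such nodes.
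\end{proof}

We identify $\cD$ with $\NN$ through this isomorphism.

\begin{lemma}\label{lem:rigid}
Let $\theta'\leq\theta$, and let both $(x,\theta)$ and $(x,\theta')$ satisfy $\mathsf{Num}$. Then $\mathfrak{N}(x,\theta')=\mathfrak{N}(x,\theta)$. Moreover, a number that satisfies $\bar\ell$ under $\theta'$ also satisfies it under $\theta$.
\end{lemma}
\begin{proof}
Send each node of $\theta'$ to the node of $\theta$ that contains it. This maps $\cD(x,\theta')$ into $\cD(x,\theta)$ and zero to zero. It preserves $\to_f$ and $\bar\ell$, because witnesses under $\theta'$ remain witnesses under $\theta$. A map $\NN\to\NN$ that preserves $0$ and $S$ is the identity.
\end{proof}

\subsection{The reduction}

For $0\leq k\leq m$, let
\[ \mathsf{Stage}_k=\mathsf{Num}\wedge\sU\Big(\bigwedge_{l\leq k}(\bar t_l\eq\neg\bar u_l)\wedge\bigwedge_{l>k}(\bar t_l\wedge\bar u_l)\Big). \]
A situation satisfying $\mathsf{Stage}_k$ assigns to each $Y_l$ with $l\leq k$ the set of numbers that satisfy $\bar t_l$. We translate $\rho$ by the following clauses, commuting with the Boolean connectives.
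\[
\begin{array}{ll}
(0\in Y_k)^*=\bar t_k, & (\exists Y_k\,\chi)^*=\Diamond(\mathsf{Stage}_k\wedge\chi^*),\\
(Y_k\subseteq Y_l)^*=\sU(\bar t_k\imp\bar t_l), & (\forall Y_k\,\chi)^*=\Box(\mathsf{Stage}_k\imp\chi^*),\\
(f[Y_k]\subseteq Y_l)^*=\sU(\bar t_k\imp\sA_f\bar t_l).\quad
\end{array}
\]

\begin{lemma}\label{lem:translation}
In any topo-model, if $(x,\theta)\models\mathsf{Stage}_0$, then $(x,\theta)\models\rho^*$ iff $\mathfrak{N}(x,\theta)\models\rho$.
\end{lemma}
\begin{proof}
At situations satisfying $\mathsf{Stage}_m$, the translation of $\rho_0$ is correct by Lemma \ref{lem:num}. Now suppose $(x,\theta)\models\mathsf{Stage}_{k-1}$.

Let $\theta'\leq\theta$ satisfy $\mathsf{Stage}_k$ at $x$. By Lemma \ref{lem:rigid} it has the same expansion. For $l<k$, the extensions of $\bar t_l$ and $\bar u_l$ can only shrink, and they partition $\NN$ both before and after. So the values of $Y_1,\dots,Y_{k-1}$ are unchanged.

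Conversely, given $Y\subseteq\NN$, erase $u_k$ from the nodes in $Y$ and $t_k$ from the other nodes in $\cD$. The formula $\mathsf{Base}$ survives, by Lemma \ref{lem:erase} and because $\ell\imp K_a\ell$ persists under restriction. The formula $\Box\mathsf{Test}$ survives because $\leq$ is transitive. So this restriction satisfies $\mathsf{Stage}_k$ and assigns $Y$ to $Y_k$. The lemma follows by downward induction on $k$.
\end{proof}

\begin{lemma}\label{lem:intended}
Every expansion equals $\mathfrak{N}(x,\theta)$ for some situation that satisfies $\mathsf{Stage}_0$ in a model of $\cC$.
\end{lemma}
\begin{proof}
Choose pairwise disjoint non-empty open sets $O(n,\ell)\subseteq X$, for $n\in\NN$ and all labels $\ell\neq o$. Their union is $\Dom(\theta)$. The $b$-classes are the sets
\[ B_n=O(n,h)\cup\bigcup_{\ell\text{ a flag}}O(n,\ell)\cup\bigcup_{f\in F}O(n,f^-)\cup\bigcup_{f\in F,\ f(k)=n}O(k,f^+). \]
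The $a$-classes are the set $\bigcup_nO(n,h)$, the sets $O(n,f^-)\cup O(n,f^+)$ for $f\in F$, and the sets $O(n,\ell)$ for flags $\ell$. Any other agent has a single class.

For $\ell\neq h$, give all points of $O(n,\ell)$ the label $\ell$. In case (a), let $T_n\subseteq O(n,h)$ be a singleton and take the full model. In case (b), let $T_n=O(n,h)$ and let $\Phi$ consist of the restrictions of $\theta$. Give the points of $T_0$ the label $o$, and those of $T_n$ with $n>0$ the label $h$. Variables are false wherever this does not make them true. In case (b), every objective formula is constant on each $O(n,\ell)$. As $X$ has no isolated points, the model is then crowded. So in either case it belongs to $\cC$.

Take $x\in T_0$. Then $\cD(x,\theta)=\{B_n\mid n\in\NN\}$, the only $f$-successor of $B_n$ is $B_{f(n)}$ for $f\in F$, and $B_0$ has no $P$-successor. Each $B_n$ has all flags. So $\mathsf{Base}$ and the last conjunct of $\mathsf{Stage}_0$ hold, and it remains to verify $\Box\mathsf{Test}$.

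Let $(x,\theta')$ be a situation with $\theta'\leq\theta$. The surviving points of $T_n$, if there are any, lie in a single node $B'_n\subseteq B_n$ of $\theta'$. Moreover, the surviving points of $T_0$ lie in $\theta'(x)(a)$. In case (a) both claims hold because the $T_n$ are singletons, and in case (b) because $\theta'$ is a restriction. Hence a node of $\theta'$ satisfies $N$ iff it is in $\cD(x,\theta')$, and every such node is one of the $B'_n$.

All successors therefore lie in $\cD(x,\theta')$, which gives (T1). For $f\in F$, the only possible $f$-successor of $B'_n$ is $B'_{f(n)}$. The only possible $P$-successor is $B'_{n-1}$, and there is none if $n=0$. This gives (T2). If the antecedent of (T3) holds, then by induction on $n$ each $B'_n$ exists, lies in $\cD(x,\theta')$ and satisfies $\bar q$. This gives (T3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
By Lemmas \ref{lem:translation} and \ref{lem:intended}, $\mathsf{Stage}_0\imp\rho^*$ is valid on $\cC$ iff $\rho$ holds in all expansions, that is, iff $\sigma$ is true.
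\end{proof}

Consider a calculus with decidable axioms and effectively given rules, each with at most countably many premises. Its theorems form a $\Pi^1_1$ set, since they are the formulas that belong to every set closed under the calculus. By Theorem \ref{thm:hard}, no such calculus axiomatizes effort on $\cC$. The calculus for $\APAL$ in \cite{DKO} is of this kind. So for two or more agents, validity for public effort does not even reduce computably to validity for arbitrary public announcement.

\section{Comparison to other work}\label{sec:comparison}

The closest result is the single-agent equivalence of effort and arbitrary public announcement \cite{BOV,Ozg}, which holds on all topological models. Theorems \ref{thm:main} and \ref{thm:converse} show what changes with several agents: the announcements become private, and crowdedness is needed. Theorem \ref{thm:hard} shows that the single-agent completeness and decidability theorems \cite{Geo,DMP} do not extend to the class of all multi-agent topo-models. Among other multi-agent proposals, Heinemann \cite{Hei} represents agents by additional operators. W\'ang and {\AA}gotnes \cite{WA} use partitions and axiomatize knowledge in a non-topological setting.

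Our private announcement is a standard two-event action model \cite{BMS}; see \cite[Example 2]{TBA}. Semi-private announcements on topo-models were studied in \cite{DKO2}, where the outsiders are unsure whether $\psi$ or $\neg\psi$ was announced.

On relational models, the refinement quantifier \cite{RML} is already known to be eliminable and decidable over multi-agent $S5$ \cite{HFD,HalesPhD}. The idea of eliminating a quantifier by synthesizing one update from the goal is due to Hales \cite{Hales}, and $S5$ versions appear in \cite{FHT,HalesPhD}. Those constructions build general action models from normal forms of the goal. Section \ref{sec:synth} uses no normal form of the goal, and needs only a linear number of two-event announcements, each of polynomial size and addressed to one agent. This reduction allows the single axiom (Ann) to suffice. The link with open-set shrinking comes from Lemma \ref{lem:realize}, which fails on discrete spaces.

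Arbitrary public announcement logic is undecidable \cite{FD}. Second-order arithmetic and second-order logic have been interpreted in modal logics with propositional quantifiers \cite{Fine}, also with two $S5$ modalities \cite{AT}. There the frame stays fixed while a variable is reinterpreted. Effort changes the frame and binds no variable, which is why we need Lemmas \ref{lem:num} and \ref{lem:rigid}.

\section{Conclusions}

On full crowded models, multi-agent effort is quantification over sequences of private announcements. Its logic is decidable and has a finitary axiomatization, whose effort principles are those of Moss and Parikh and one axiom linking effort to announcements. With two or more agents, removing either assumption makes validity at least as hard as second-order arithmetic.

These results concern effort and private announcements. They do not decide whether $\APAL$ itself has a finitary axiomatization. We have also not treated $S4$ knowledge or agents with different topologies. In both settings the guard of Section \ref{sec:synth} would need to be reconsidered, since we used that knowledge formulas are constant on open cells.

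\end{document}
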